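# Proper Learning with a Logarithmic Dependence on the Hollow Star Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Bousquet, Hanneke, Moran and Zhivotovskiy (2020) showed that a class of VC dimension $d$ and projection number $k_p$ is properly learnable from $O\big(\frac{k_p^2}{\varepsilon}(d\log k_p+\log\frac1\delta)\big)$ examples. Hanneke and Shaeiri (2026a) reduced this to $O\big(\frac1\varepsilon(dk_p\log k_p+\log\frac1\delta)\big)$. The known lower bounds grow only logarithmically, and they involve the *hollow star number* $k_o$, which is at most $k_p$ and can be finite when $k_p$ is infinite.

We close both gaps by proving that
$$
O\!\left(\frac d\varepsilon\log\Big(k_o\wedge\frac1\varepsilon\Big)+\frac1\varepsilon\log\frac1\delta\right)
$$
examples suffice for proper learning. A matching lower bound shows that this is the best possible guarantee in terms of $d,k_o,\varepsilon,\delta$. Consequently, a VC class is properly learnable at the rate $1/\varepsilon$ exactly when its hollow star number is finite. The proof combines hypercontractivity with a compression theorem for pointwise limits of VC classes.

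## 1. Introduction

A class of VC dimension $d$ can be PAC learned from $\Theta\big(\frac1\varepsilon(d+\log\frac1\delta)\big)$ examples (Ehrenfeucht et al., 1989; Hanneke, 2016). If the learner must be *proper*, meaning that it returns a member of the class, some classes require an additional factor of $\log\frac1\varepsilon$. We would like to know which classes these are, and how much properness costs for the others.

Bousquet, Hanneke, Moran and Zhivotovskiy (2020), henceforth BHMZ, connected this problem with Helly-type parameters. They left two questions about their upper bound: how far its dependence on the projection number can be reduced, and whether the hollow star number, which appears in their lower bound, is the right parameter. We address both with a single theorem.

| Setting | Sample complexity | Reference |
|---|---|---|
| Improper | $\Theta\big(\frac d\varepsilon+\frac1\varepsilon\log\frac1\delta\big)$ | Hanneke (2016) |
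| Proper, every class | $O\big(\frac{dk_p^2}\varepsilon\log k_p+\frac{k_p^2}\varepsilon\log\frac1\delta\big)$ | BHMZ |
| Proper, every class | $O\big(\frac{dk_p}\varepsilon\log k_p+\frac1\varepsilon\log\frac1\delta\big)$ | Hanneke and Shaeiri (2026a) |
| Proper, every class | $O\big(\frac d\varepsilon\log(k_o\wedge\frac1\varepsilon)+\frac1\varepsilon\log\frac1\delta\big)$ | **Theorem 4** |
| Proper, some classes | $\Omega\big(\frac d\varepsilon\log(\frac{k_o}d\wedge\frac1\varepsilon)+\frac1\varepsilon\log\frac1\delta\big)$ | BHMZ |
| Proper, some classes | $\Omega\big(\frac d\varepsilon\log(k_o\wedge\frac1\varepsilon)+\frac1\varepsilon\log\frac1\delta\big)$ | **Theorem 7** |

*Figure 1: Bounds for realizable PAC learning. Every class has $k_o\le k_p$.*

**Notation.** Let $\mathbb C$ be a class of measurable functions $\mathcal X\to\{-1,1\}$ with $|\mathbb C|\ge3$ and VC dimension $d<\infty$. A collection of examples $(x,y)$ is *realizable* if some $h\in\mathbb C$ classifies all of them correctly. We fix a map $\mathrm{ERM}$ that sends each finite realizable set to such an $h$. Write $[m]=\{1,\dots,m\}$, $a\wedge b=\min\{a,b\}$ and $\operatorname{Log}x=\max\{\ln x,1\}$. For a sample $S$, the subsample indexed by $I$ is $S_I$, and $S^{-i}$ is $S$ with its $i$th entry deleted.

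Given a distribution $\mathcal P$ and a target $f^\star\in\mathbb C$, let $\mathrm{er}(h)=\mathcal P(h\neq f^\star)$. We denote by $\mathcal M_{\rm prop}(\varepsilon,\delta)$ the least number of i.i.d. examples from which some proper learner achieves $\mathrm{er}\le\varepsilon$ with probability at least $1-\delta$, for all $\mathcal P$ and $f^\star$.

As in BHMZ, learners may be randomized, and PAC upper bounds are stated under the convention that the random variables in the analysis are measurable. Remark 15 verifies this for arbitrary classes under discrete distributions. It also does so for all distributions when some countable subclass realizes the same finite samples as $\mathbb C$. In other cases measurability remains an assumption. The combinatorial results, Theorems 5 and 9, do not need it.

The closest earlier result is that of Hanneke and Shaeiri (2026a). They train ERMs on random subsamples, project the vote into $\mathbb C$, and show that $O(dk_p\log k_p)$ points receive too many wrong votes for the projection to be reliable. Each such point is charged as a leave-one-out mistake. We show that, when the voters share part of their data, the projection errs on only $O(d\log k_p)$ points in expectation. To pass from a leave-one-out bound to a PAC bound we follow their route, which rests on Aden-Ali et al. (2023).

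**Structure of the paper and main contributions**

- Section 2 recalls the parameters and shows that a finite $k_o$ lets us project votes onto pointwise limits of $\mathbb C$.
- Section 3 gives the algorithm and the upper bound.
- Section 4 gives the matching lower bound.
- Section 5 shows that samples labeled by a fixed pointwise limit admit proper stable compression of size $d+1$. This is what allows $k_o$ to replace $k_p$.

## 2. The hollow star number and pointwise limits

**Definition 1 (Hollow star number; BHMZ).** A *hollow star* is a finite unrealizable set of examples that becomes realizable when any one label is flipped. The *hollow star number* $k_o$ is the supremum of the sizes of hollow stars.

Equivalently, the hollow stars are the inclusion-minimal finite unrealizable sets. Indeed, a concept that fits all but one example of an unrealizable set must give that example the opposite label. Note that $k_o\geq2$.

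The *projection number* $k_p$ is the least $k\ge2$ with the following property: for every finite multiset of concepts, some $h\in\mathbb C$ follows the majority wherever less than a $1/k$ fraction dissent. The *dual Helly number* $k_w$ (Kane et al., 2019) is the least $k$ such that every unrealizable set, finite or not, has an unrealizable subset of size at most $k$. BHMZ (Lemma 5) prove that $k_o\le k_p\le k_w$, with equality throughout when $k_w<\infty$.

**Definition 2 (Pointwise limits).** Let $\overline{\mathbb C}$ be the set of functions $g:\mathcal X\to\{-1,1\}$ that agree with some member of $\mathbb C$ on each finite subset of $\mathcal X$.

This is the closure of $\mathbb C$ in the product topology, and it also has VC dimension $d$. The next lemma is proved in Appendix A.

**Lemma 3.** Let $k_o\le k<\infty$. For any $h_1,\dots,h_{k+1}\in\mathbb C$ there is a $g\in\overline{\mathbb C}$ that is correct on every example $(x,y)$ misclassified by at most one of $h_1,\dots,h_{k+1}$.

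We fix such a $g$ and call it $\mathrm{Proj}(h_1,\dots,h_{k+1})$. If $k=k_p$, it can be chosen in $\mathbb C$. In general it cannot.

**Example (BHMZ).** Singletons on $\mathbb N$ have $k_o=2$ and $k_p=\infty$. Projecting three distinct singletons gives the constant $-1$, which lies in $\overline{\mathbb C}\setminus\mathbb C$.

## 3. Upper bounds

To return from $\overline{\mathbb C}$ to $\mathbb C$, we use a map $R_g$ constructed in Theorem 9. For $g\in\overline{\mathbb C}$ and a finite $T\subseteq\mathcal X$, it gives a concept $R_g(T)\in\mathbb C$ that agrees with $g$ on $T$ and is determined by at most $d+1$ points of $T$. When $g\in\mathbb C$, we may take $R_g\equiv g$.

Fix an integer $k\ge k_o$. The following learner resembles one level of the recursion of BHMZ, with ERM in place of the recursive calls.

> **Algorithm $\mathbb B(S)$**, for $S=((x_1,y_1),\dots,(x_m,y_m))$
>
> 1. Place each index independently in $I_0$, $I_1$ or $I_*$, with probabilities $\frac14,\frac14,\frac12$.
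> 2. Draw independent uniformly random subsets $J_1,\dots,J_{k+1}$ of $I_*$.
> 3. Let $h_a=\mathrm{ERM}(S_{I_1\cup J_a})$ for $a\in[k+1]$.
> 4. Let $g=\mathrm{Proj}(h_1,\dots,h_{k+1})$.
> 5. Return $R_g(\{x_i:i\in I_0\})$.

The PAC learner runs $\mathbb B$ on $O(\operatorname{Log}\frac1\delta)$ randomly chosen prefixes of its data and selects one of the outputs by validation.

**Theorem 4.** Every class $\mathbb C$ of VC dimension $d$ satisfies
$$
\mathcal M_{\rm prop}(\varepsilon,\delta)=O\!\left(\frac1\varepsilon\left(d\operatorname{Log}\Big(k_o\wedge\frac1\varepsilon\Big)+\operatorname{Log}\frac1\delta\right)\right),
$$
with a universal implied constant.

The main step is a leave-one-out bound.

**Theorem 5.** For every realizable sample $S$ of any length $m$,
$$
\sum_{i=1}^m\Pr\big(\mathbb B(S^{-i})(x_i)\ne y_i\big)\le2800\,d\operatorname{Log}k,
$$
where the probability is over the coin flips of $\mathbb B$.

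Both proofs are in Appendix B, and the idea is as follows. Let $p_i$ be the probability that a single voter errs on the $i$th example. Call $i$ *heavy* if $p_i$ exceeds a suitable negative power of $k$.

There are at most $dk^{O(1)}$ heavy indices, and they do not depend on the split in Step 1. The projection is correct on $I_1$, which contains a random quarter of them. A VC bound on the heavy indices alone therefore leaves $O(d\log k)$ mistakes there.

At any other index, the projection errs only if two voters do. The voters are dependent, because they share $I_1$. Hypercontractivity nevertheless bounds the probability of a joint error by $p_i^{4/3}$, and these bounds have a small sum.

BHMZ (Theorem 10) show that if $k_o=\infty$, then $\mathcal M_{\rm prop}(\varepsilon,\delta)\ge\frac c\varepsilon\log\frac1\varepsilon$ along a sequence $\varepsilon\to0$, for a constant $c>0$ and any $\delta<1/100$. With Theorem 4, this gives a characterization.

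**Corollary 6.** Fix a VC class and $\delta\in(0,1/100)$. Then $\mathcal M_{\rm prop}(\varepsilon,\delta)=O(1/\varepsilon)$ as $\varepsilon\to0$ if and only if $k_o<\infty$.

## 4. Lower bounds

The hard classes of BHMZ (Theorem 11) require $\Omega\big(\frac d\varepsilon\operatorname{Log}(\frac{k_o}d\wedge\frac1\varepsilon)\big)$ examples. This leaves open the possibility that properness is free whenever $k_o=O(d)$. The next theorem rules that out.

**Theorem 7.** There is a universal $c>0$ such that, for all $d\ge1$ and $3\le k\le\infty$, some class with VC dimension $d$ and $k_o=k_p=k_w=k$ satisfies
$$
\mathcal M_{\rm prop}(\varepsilon,\delta)\ge\frac c\varepsilon\left(d\operatorname{Log}\Big(k\wedge\frac1\varepsilon\Big)+\operatorname{Log}\frac1\delta\right)
$$
for all $\varepsilon\in(0,1/8)$ and $\delta\in(0,1/100)$.

For $k=2$, the same inequality is the classical lower bound. Thus Theorem 4 is tight simultaneously in all four parameters.

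The proof, in Appendix C, uses the coupon collector argument of BHMZ, which in turn draws on Daniely and Shalev-Shwartz (2014). The additional observation is that a product of $d$ copies of a class multiplies the VC dimension by $d$ and leaves $k_o$ unchanged.

**Remark 8.** For $\varepsilon\le1/k_o$, BHMZ prove that *every* class needs $\Omega\big(\frac1\varepsilon(d+\log k_o+\log\frac1\delta)\big)$ examples. This is also attained. The product of the full cube on $d-1$ points with the singletons on $k$ points has VC dimension $d$ and $k_o=k$. It has only $2^{d-1}k$ members, so the usual bound for finite classes applies. Hence $d$ and $k_o$ do not determine the sample complexity up to a universal constant, and both ends of the possible range are now known.

## 5. Stable compression for pointwise limits

**Theorem 9.** Let $\mathbb C$ have VC dimension $d$ on an arbitrary set $\mathcal X$, and let $g\in\overline{\mathbb C}$. There is a map $R_g$ from finite subsets of $\mathcal X$ to $\mathbb C$ such that, for every finite $T$:

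1. $R_g(T)$ agrees with $g$ on $T$.
2. There is a $K\subseteq T$ with $|K|\le d+1$ such that $R_g(T')=R_g(T)$ whenever $K\subseteq T'\subseteq T$.

On $\mathcal X=\mathbb N$ this is easy: return a concept that agrees with $g$ up to $\max T$. BHMZ use this device for singletons. On a set of size $\aleph_r$, one can iterate it and keep $r+1$ points, as in the monotone compression schemes of Ben-David et al. (2019). The content of Theorem 9 is that $d+1$ iterations suffice, whatever the size of the domain. The proof is in Appendix D.

It matters that the limit $g$ is known in advance. Chernikov (2026) gives proper schemes of size $2^{O(d)}$ for all realizable samples, and Hanneke and Shaeiri (2026b) show that exponential size is necessary for that task. Such schemes cannot in general be stable (BHMZ, Remark 18).

## 6. Remaining gaps and open questions

Our learner need not fit its whole training sample. We do not know whether a consistent proper learner can attain Theorem 4. It would also be useful to have a parameter that locates an individual class in the range between $d+\log k_o$ and $d\log k_o$. Halfspaces lie at the lower end, by the SVM bound of BHMZ. Extremal classes have $k_o\le d+1$ (BHMZ), so Theorem 4 is within a factor $O(\operatorname{Log} d)$ of the improper optimum for them.

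## Appendix A. Omitted proof of Section 2

**Proof of Lemma 3.** We adapt the proof of $k_p\le k_w$ in BHMZ. Let $Q$ be the set of examples misclassified by at most one voter. Any $k$ or fewer members of $Q$ exclude at most $k$ of the $k+1$ voters, so they are realizable. Hence $Q$ contains no hollow star, and every finite subset of $Q$ is realizable.

The closed sets $\{g\in\overline{\mathbb C}:g(x)=y\}$, for $(x,y)\in Q$, therefore have the finite intersection property. Since $\overline{\mathbb C}$ is compact, they have a common member. ∎

## Appendix B. Proofs of the upper bounds

We use the small-set expansion theorem, a consequence of Bonami's hypercontractive inequality (O'Donnell, 2014, Section 9.5), with correlation $1/2$. Let $I$ be a uniformly random subset of $[m]$. Obtain $I'$ from $I$ by resampling the membership of each index independently with probability $1/2$. Then every family $\mathcal F$ of subsets of $[m]$ satisfies
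$$
\Pr(I\in\mathcal F,\ I'\in\mathcal F)\le\Pr(I\in\mathcal F)^{4/3}.\tag{1}
$$

Fix a realizable sample $S$ of length $m$, and write $E(h)=\{i\in[m]:h(x_i)\ne y_i\}$.

**Lemma 10.** Fix $A\subseteq[m]$ and put $u=\max\{1,|A|/d\}$. If $I$ contains each index independently with probability at least $1/4$, then
$$
\mathbb E\max\big\{|E(h)\cap A|:\ h\in\overline{\mathbb C},\ E(h)\cap I=\emptyset\big\}\le8d\ln(eu).
$$

**Proof.** By Sauer's lemma there are at most $\Pi=(eu)^d$ distinct sets $E(h)\cap A$. A fixed set with at least $t$ elements misses $I$ with probability at most $e^{-t/4}$. By a union bound, the expectation is at most
$$
\int_0^\infty\min\{1,\Pi e^{-t/4}\}\,dt=4\ln\Pi+4\le8d\ln(eu).\qquad∎
$$

**Proof of Theorem 5.** Run Steps 1–4 of $\mathbb B$ on the full sample $S$. We first bound $\mathbb E|E(g)|$.

Each set $I_1\cup J_a$ is a uniformly random subset of $[m]$. Thus $p_i=\Pr(i\in E(h_a))$ does not depend on $a$. For $s\in(0,1]$, define the deterministic set $A_s=\{i:p_i\ge s\}$.

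*Level sets.* We claim that
$$
|A_s|\le105\,d\,s^{-6/5}.\tag{2}
$$
Estimates of this kind appear in Aden-Ali et al. (2024) and Hanneke and Shaeiri (2026a). We may assume that $u=|A_s|/d\ge1$. Since $E(h_1)$ misses $I_1\cup J_1$, Lemma 10 gives
$$
s|A_s|\le\mathbb E|E(h_1)\cap A_s|\le8d\ln(eu)\le48d\,u^{1/6}.
$$
Hence $u\le(48/s)^{6/5}$, which proves (2). From now on, let $\tau=(33k)^{-15}$.

*Heavy indices.* All voters are correct on $I_1$, so $E(g)\cap I_1=\emptyset$ by Lemma 3. Apply Lemma 10 with $A=A_\tau$ and $I=I_1$. By (2),
$$
\mathbb E|E(g)\cap A_\tau|\le8d\ln\big(105e\,(33k)^{18}\big)\le696\,d\operatorname{Log}k.\tag{3}
$$

*Light indices.* Fix $a\neq b$. Independently across indices, an index lies in both $I_1\cup J_a$ and $I_1\cup J_b$ with probability $3/8$, in neither with probability $3/8$, and in only a specified one with probability $1/8$. This is the law of $(I,I')$ in (1). Taking $\mathcal F=\{I:i\in E(\mathrm{ERM}(S_I))\}$ gives
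$$
\Pr\big(i\in E(h_a)\cap E(h_b)\big)\le p_i^{4/3}.
$$
By Lemma 3, $i\in E(g)$ only if two voters err at $i$. There are $\binom{k+1}2\le k^2$ pairs of voters, so (2) yields
$$
\begin{aligned}
\mathbb E|E(g)\setminus A_\tau|
&\le k^2\sum_{i:\,p_i<\tau}p_i^{4/3}
\le k^2\int_0^\tau\tfrac43s^{1/3}|A_s|\,ds\\
&\le140\,dk^2\int_0^\tau s^{-13/15}\,ds
=1050\,dk^2\tau^{2/15}\le d.
\end{aligned}
$$
Together with (3), this gives $\mathbb E|E(g)|\le697\,d\operatorname{Log}k$.

*Leaving one example out.* Let $T=\{x_j:j\in I_0\}$ and $T^{-i}=\{x_j:j\in I_0\setminus\{i\}\}$. Steps 2–4 do not use the examples indexed by $I_0$. Hence, conditionally on $i\in I_0$, the concept $R_g(T^{-i})$ has the law of $\mathbb B(S^{-i})$. Since $\Pr(i\in I_0)=1/4$,
$$
\sum_{i=1}^m\Pr\big(\mathbb B(S^{-i})(x_i)\ne y_i\big)=4\,\mathbb E\big|\{i\in I_0:R_g(T^{-i})(x_i)\ne y_i\}\big|.\tag{4}
$$
Take $K\subseteq T$ from Theorem 9, and mark one index of $I_0$ for each point of $K$. If $i\in I_0$ is unmarked, then $K\subseteq T^{-i}\subseteq T$, and so $R_g(T^{-i})(x_i)=R_g(T)(x_i)=g(x_i)$. The right side of (4) is therefore at most
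$$
4\big(\mathbb E|E(g)|+d+1\big)\le2800\,d\operatorname{Log}k.\qquad∎
$$

The next lemma combines the martingale argument of Aden-Ali et al. (2023) with the validation step of Hanneke and Shaeiri (2026a). We include a proof that covers randomized learners.

**Lemma 11.** Let $\mathbb B$ be a proper learner whose output law does not depend on the order of its input. Suppose that its leave-one-out sum, as in Theorem 5, is at most $L$ on every realizable sample. Then $\mathcal M_{\rm prop}(\varepsilon,\delta)\le3n$, where $n=\lceil(24L+32\ln\frac4\delta)/\varepsilon\rceil$.

**Proof.** Put $\eta=\delta/4$ and $N=\lceil\log_2(1/\eta)\rceil$, and let $Z_1,\dots,Z_{3n}$ be the examples. Generate $N$ candidates independently, each by drawing $t$ uniformly from $\{n+1,\dots,2n\}$ and running $\mathbb B(Z_1,\dots,Z_{t-1})$. Return a candidate with the fewest mistakes on the last $n$ examples.

For $n<t\le2n$, let $\xi_t\in[0,1]$ be the probability, over the coins of $\mathbb B$ only, that $\mathbb B(Z_1,\dots,Z_{t-1})$ misclassifies $Z_t$. Let $r_t=\mathbb E[\xi_t\mid Z_1,\dots,Z_{t-1}]$. Given the first $2n$ examples, each candidate has expected error $\frac1n\sum_tr_t$.

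Let $\mathcal G_t$ be the $\sigma$-algebra generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_{2n}$. Exchangeability gives $\mathbb E[\xi_t\mid\mathcal G_t]\le L/t\le L/n$. Also, $\xi_{t+1},\dots,\xi_{2n}$ are $\mathcal G_t$-measurable. Using $e^\xi\le1+(e-1)\xi$ and conditioning on $\mathcal G_{n+1},\mathcal G_{n+2},\dots$ in turn, we get
$$
\mathbb E\exp\Big(\sum_t\xi_t\Big)\le e^{(e-1)L}.
$$
Using $e^{-\xi}\le1-(1-e^{-1})\xi$ and conditioning on the past instead, we get
$$
\mathbb E\exp\Big(\sum_t\big((1-e^{-1})r_t-\xi_t\big)\Big)\le1.
$$
Apply Markov's inequality to both bounds. With probability at least $1-2\eta$,
$$
\sum_tr_t\le\frac{(e-1)L+2\ln(1/\eta)}{1-e^{-1}}\le3L+4\ln\frac1\eta\le\frac{n\varepsilon}8.
$$
On this event, each candidate has error at most $\varepsilon/4$ with conditional probability at least $1/2$. So some candidate does, except with probability $\eta$.

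By Chernoff bounds, a candidate of error at most $\varepsilon/4$ makes at least $n\varepsilon/2$ validation mistakes with probability at most $e^{-n\varepsilon/12}$. A candidate of error above $\varepsilon$ makes at most $n\varepsilon/2$ mistakes with probability at most $e^{-n\varepsilon/8}$. The probability that any of these events occurs is at most $Ne^{-n\varepsilon/12}\le N\eta^2\le\eta$. The returned concept therefore has error at most $\varepsilon$ with probability at least $1-4\eta$. ∎

**Proof of Theorem 4.** If $k_o\le1/\varepsilon$, apply Theorem 5 with $k=k_o$ and then Lemma 11. Otherwise use ERM, whose sample complexity is $O\big(\frac1\varepsilon(d\operatorname{Log}\frac1\varepsilon+\operatorname{Log}\frac1\delta)\big)$ (Blumer et al., 1989). ∎

## Appendix C. Proof of the lower bound

**Proof of Theorem 7.** We first define a base class. For each integer $1\le s<k$, its domain contains a *marker* $(s,0)$ and *leaves* $(s,1),\dots,(s,s)$. Its concepts are the constant $-1$ and the functions $h_{s,a}$ for $a\in[s]$, where $h_{s,a}$ is positive exactly on $(s,0)$ and $(s,a)$.

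Two points can both be positive only if they are a marker and one of its leaves. That leaf is never positive without the marker, so the VC dimension is $1$.

An unrealizable set contains a positive example. This example leaves at most $k-1$ concepts, and each of them is excluded by a single further example of the set. Hence $k_w\le k$. A positive marker together with its $s$ leaves, all labeled negative, is a hollow star of size $s+1$. Thus $k_o=k_p=k_w=k$.

Let $\mathbb C$ be the product of $d$ copies of this class on disjoint domains. A set of examples is realizable exactly when its part in each copy is. So $\mathbb C$ has VC dimension $d$ and $k_o=k_p=k_w=k$.

Put $v=k\wedge\frac1\varepsilon$. Every learner needs $\Omega\big(\frac1\varepsilon(d+\operatorname{Log}\frac1\delta)\big)$ examples in the stated range of $\varepsilon$ and $\delta$ (Blumer et al., 1989; Ehrenfeucht et al., 1989). It therefore suffices to assume $v\ge1024$ and to show that $n\le\frac{d\ln v}{32\varepsilon}$ examples are not enough. Set
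$$
s=\min\Big\{k-1,\Big\lfloor\frac1{16\varepsilon}\Big\rfloor\Big\},\qquad w=\frac{8\varepsilon}d.
$$
Then $s-1\ge v/16-2\ge\sqrt v$, so $2wn\le\ln(s-1)$.

Draw $(a_1,\dots,a_d)$ uniformly from $[s]^d$, and let the target be $h_{s,a_i}$ in copy $i$. In that copy, give mass $w$ to each leaf $(s,j)$ with $j\ne a_i$, and give mass $\frac1d-(s-1)w\ge w$ to the marker $(s,0)$. Every base concept other than $h_{s,a_i}$ errs on the marker or on one of these leaves. A proper learner thus incurs error at least $w$ in each copy where it misses the target.

Let $N$ be the number of leaves of positive mass in copy $i$ that do not occur in the sample. Then
$$
\mu:=\mathbb EN=(s-1)(1-w)^n\ge(s-1)e^{-2wn}\ge1.
$$
Since $(1-2w)^n\le(1-w)^{2n}$, we have $\mathbb EN^2\le\mu+\mu^2$. By Cauchy–Schwarz, $\Pr(N\ge1)\ge\mu^2/(\mu+\mu^2)\ge1/2$.

All values of $(a_1,\dots,a_d)$ consistent with the sample give it the same likelihood. Given the sample, $a_i$ is therefore uniform on the $N+1$ unobserved leaves among $(s,1),\dots,(s,s)$. Hence any proper learner misses the target in copy $i$ with probability at least $1/4$.

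The fraction $\Phi\in[0,1]$ of missed copies has mean at least $1/4$, so $\Pr(\Phi>1/8)\ge1/7$. On this event the error is at least $\Phi dw>\varepsilon$. Some fixed choice of $(a_1,\dots,a_d)$ then makes the learner fail with probability at least $1/7>\delta$. ∎

## Appendix D. Proof of Theorem 9

Fix $g\in\overline{\mathbb C}$. For $G\subseteq\mathbb C$ and $T\subseteq\mathcal X$, write
$$
G[T]=\{h\in G:h=g\text{ on }T\},\qquad\mathrm{Ag}(G)=\{x:h(x)=g(x)\text{ for all }h\in G\}.
$$
A *chain* is an increasing family $(Y_\alpha)_{\alpha<\lambda}$ indexed by a nonzero ordinal. Say that $Y\subseteq\mathcal X$ has *depth at most $0$* if $\mathbb C[Y]\ne\emptyset$. Say that it has *depth at most $r+1$* if it is the union of a chain of sets of depth at most $r$. Constant chains show that this notion is monotone in $r$.

**Lemma 12.** If $Y$ has depth at most $r$, then the conclusion of Theorem 9 holds for finite subsets of $Y$, with $|K|\le r$.

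**Proof.** For $r=0$, use a constant map. For the inductive step, let $R^\alpha$ be the map for $Y_\alpha$. Let $\alpha(T)$ be the least $\alpha$ with $T\subseteq Y_\alpha$, and set $R(T)=R^{\alpha(T)}(T)$.

If $T$ is empty there is nothing to check. Otherwise, some $x\in T$ has $\alpha(\{x\})=\alpha(T)$. Form $K$ by adding $x$ to the set that $R^{\alpha(T)}$ provides for $T$. If $K\subseteq T'\subseteq T$, then $\alpha(T')=\alpha(T)$, and hence $R(T')=R(T)$. ∎

It remains to show that $\mathcal X$ has depth at most $d+1$. We use two standard facts. A family of sets with the finite intersection property extends to an ultrafilter. If a finite union belongs to an ultrafilter, then so does one of its terms.

The next lemma is a combinatorial relative of the theorem of Bourgain, Fremlin and Talagrand (1978) and of its treatment by Simon (2015). We prove it directly.

**Lemma 13.** Let $\lambda$ be an infinite cardinal, and let $G\subseteq\mathbb C$ have $|G|\le\lambda$. Let $\mathcal U$ be an ultrafilter on $G$ with $G[\{x\}]\in\mathcal U$ for all $x\in Y$. Then there are sets $D_\xi\in\mathcal U$, for $\xi<\lambda$, such that $Y\subseteq\bigcup_{\xi<\lambda}\mathrm{Ag}(D_\xi)$.

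**Proof.** Call a set *covered* if it lies in a union of at most $\lambda$ sets $\mathrm{Ag}(D)$ with $D\in\mathcal U$. A union of at most $\lambda$ covered sets is covered.

Let $B\subseteq Y$ be uncovered. Each $h\in G$ splits $B$ into the part $B_h^=$ where $h=g$ and the part $B_h^{\ne}$ where $h\ne g$. Put
$$
D=\{h\in G:B_h^{\ne}\text{ is covered}\},\qquad D'=\{h\in G:B_h^=\text{ is covered}\}.
$$
We have $B\subseteq\mathrm{Ag}(D)\cup\bigcup_{h\in D}B_h^{\ne}$, so $D\notin\mathcal U$. If $D'$ were in $\mathcal U$, it would meet $G[\{x\}]$ for every $x\in B$, and then $B=\bigcup_{h\in D'}B_h^=$ would be covered. So $D'\notin\mathcal U$ either. The concepts that split $B$ into two uncovered parts therefore form a member of $\mathcal U$.

In particular, any finitely many uncovered subsets of $Y$ are all split in this way by a single concept. If $Y$ were uncovered, we could iterate to obtain concepts $h_\sigma$, indexed by $\sigma\subseteq[d+1]$, for which every pattern of agreement with $g$ occurs at some point. For each $i\in[d+1]$, choose $x_i$ such that $h_\sigma(x_i)=g(x_i)$ exactly when $i\in\sigma$. These $d+1$ points are shattered, a contradiction. ∎

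We now introduce a quantity that increases along the construction. Let $W\subseteq\mathcal X$ be countable and let $j\ge0$.

- A class is *$(W,j)$-thin* if it is a finite union of classes, none of which shatters a $j$-element subset of $W$.
- A class $G$ is *$(W,j)$-rich over $Y$* if, for every finite $T\subseteq Y$, the class $G[T]$ is not $(W,j)$-thin.

Subclasses and finite unions of thin classes are thin. For $j=0$, thin means empty, since every nonempty class shatters $\emptyset$.

The shattering step in the next proof develops an argument of Bays et al. (2022), who bound from below the VC dimension of cofinal families of finite sets.

**Lemma 14.** Suppose that $\mathbb C$ is $(W,j)$-rich over $Y$. Then one of the following holds:

1. $Y$ has depth at most $1$.
2. $Y$ is the union of a chain $(Y_\alpha)$ such that, for every $\alpha$, the class $\mathbb C$ is $(W_\alpha,j+1)$-rich over $Y_\alpha$ for some countable $W_\alpha$.

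**Proof.** Unless other parameters are given, "thin" and "rich" refer to $(W,j)$.

Choose $G\subseteq\mathbb C$ of least cardinality that is rich over $Y$, and let $\lambda=\max\{|G|,\aleph_0\}$. The sets $G[T]\setminus N$, with $T\subseteq Y$ finite and $N$ thin, are nonempty and closed under finite intersections. Extend them to an ultrafilter $\mathcal U$ on $G$. It contains every such $G[T]$ and no thin class. Take the sets $D_\xi$ from Lemma 13, and put
$$
Y_\alpha=Y\cap\bigcup_{\xi<\alpha}\mathrm{Ag}(D_\xi)\qquad(\alpha<\lambda).
$$
This is a chain with union $Y$. If $\lambda=\aleph_0$, then $G\cap\bigcap_{\xi<\alpha}D_\xi$ is nonempty for every $\alpha<\lambda$, and its members agree with $g$ on $Y_\alpha$. This gives the first alternative.

Suppose now that $\lambda=|G|$ is uncountable, and fix $\alpha<\lambda$. Let $\mathcal D\subseteq\mathcal U$ consist of $G$ and the finite intersections of the sets $D_\xi$ with $\xi<\alpha$. Then $|\mathcal D|<\lambda$. For each finite $T\subseteq Y_\alpha$, the class $\mathbb C[T]$ contains a member of $\mathcal D$. So it suffices to find a countable $W_\alpha$ for which no member of $\mathcal D$ is $(W_\alpha,j+1)$-thin.

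*Closure on $W$.* For $B\subseteq G$, let $\mathrm{cl}(B)$ consist of those $h\in G$ that agree with some member of $B$ on each finite subset of $W$. This operation is monotone and commutes with finite unions. The classes $B$ and $\mathrm{cl}(B)$ shatter the same finite subsets of $W$, so the closure of a thin class is thin. Since $W$ is countable, each $B$ has a countable subclass $B^\circ$ with $B\subseteq\mathrm{cl}(B^\circ)$: keep one member for each finite pattern that $B$ realizes on $W$.

*Construction of $W_\alpha$.* We define finite sets $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq Y$. Given $T_t$, let
$$
G_t=\bigcup_{D\in\mathcal D}\big(D[T_t]\big)^\circ.
$$
Then $|G_t|\le|\mathcal D|\cdot\aleph_0<\lambda$. By the minimality of $G$, the class $G_t$ is not rich over $Y$. We can therefore choose a finite $T_{t+1}$ with $T_t\subseteq T_{t+1}\subseteq Y$ such that $G_t[T_{t+1}]$ is thin. Put $W_\alpha=W\cup\bigcup_tT_t$.

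*Shattering one more point.* Let $D\in\mathcal D$, and write $D=B_1\cup\dots\cup B_q$ in any way. We show that some $B_a$ shatters $j+1$ points of $W_\alpha$. For $t\ge0$, $a\in[q]$ and $x\in T_{t+1}$, let
$$
B(t,a,x)=\{h\in B_a[T_t]:h(x)\ne g(x)\}.
$$
A member of $(D[T_t])^\circ$ either agrees with $g$ on $T_{t+1}$, and so lies in $G_t[T_{t+1}]$, or belongs to some $B(t,a,x)$. Taking closures gives
$$
D[T_t]\subseteq\mathrm{cl}\big(G_t[T_{t+1}]\big)\cup\bigcup_{a\in[q],\ x\in T_{t+1}}\mathrm{cl}\big(B(t,a,x)\big).
$$
The left side belongs to $\mathcal U$, and the first class on the right is thin. So for each $t$ there are $a_t$ and $x_t$ with $\mathrm{cl}(B(t,a_t,x_t))\in\mathcal U$.

Choose $t<t'$ with $a_t=a_{t'}=a$. The intersection of the two corresponding closures belongs to $\mathcal U$. It is therefore not thin, and it shatters some $j$-element set $V\subseteq W$. Thus both $B(t,a,x_t)$ and $B(t',a,x_{t'})$ shatter $V$.

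Every member of the first class disagrees with $g$ at $x_t$. Every member of the second agrees with $g$ there, because $x_t\in T_{t+1}\subseteq T_{t'}$. It follows that $x_t\notin V$ and that $B_a$ shatters $V\cup\{x_t\}\subseteq W_\alpha$. ∎

**Proof of Theorem 9.** We show by downward induction on $j\in\{0,\dots,d\}$ that, if $\mathbb C$ is $(W,j)$-rich over $Y$ for some countable $W$, then $Y$ has depth at most $d+1-j$.

For $j=d$, the second alternative of Lemma 14 is impossible, since $\mathbb C$ shatters no $d+1$ points. For $j<d$, the first alternative gives the claim directly, and the second gives it by the inductive hypothesis.

Since $g\in\overline{\mathbb C}$, the class $\mathbb C$ is $(\emptyset,0)$-rich over $\mathcal X$. Hence $\mathcal X$ has depth at most $d+1$, and Lemma 12 completes the proof. ∎

**Remark 15 (Measurability).** If $\mathcal P$ is discrete, the experiment in Lemma 11 takes place on a countable probability space, and no measurability issue arises.

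Suppose instead that a countable $\mathbb C_0\subseteq\mathbb C$ realizes the same finite samples as $\mathbb C$. This holds, for instance, for countable classes, for classes on countable domains, and for halfspaces. The class $\mathbb C_0$ has the same $d$ and $k_o$, so we may run the learner with $\mathbb C_0$, letting ERM return the first consistent concept in an enumeration. Only countably many limits $g$ then occur.

For each of them, the countable case of Lemma 14, with $j=0$ and $Y=\mathcal X$, gives concepts $f_t\in\mathbb C_0$ that converge pointwise to $g$. The measurable sets $\{x:f_{t'}(x)=f_t(x)\text{ for all }t'\ge t\}$ increase to $\mathcal X$, and $f_t=g$ on the $t$th of them. Using this chain in Lemma 12 makes $R_g$, and hence the whole learner, measurable.
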